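# Entropy over Capacity: The Price of Anonymity in Routine Bandits with Many Random Arms

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a routine bandit, users of $M$ unknown types return for $H$ periods of $T$ rounds, and their type is never revealed. We determine the regret of recognizing them, with its leading constant, for $K$ Gaussian arms with independent random means. The means have unknown densities on $[0,1]$ with Lipschitz logarithms, which may depend on the type and on the arm's genre, among a fixed number of known genres. Suppose that types arrive independently with frequencies $\beta$, that $K$, $T$ and $H/(MK)$ exceed fixed powers of $\log(KHT)$, and that the entropy of $\beta$ dominates $\log\log(KHT)$. Then the optimal regret is
$$(1+o(1))\,H\sum_b \beta_b\,\frac{\log(1/\beta_b)}{C_b}.$$
The *capacity* $C_b$ is the best ratio of information to regret in a one-armed stopping problem. The lower bound holds even if all the means are known. The matching strategy knows neither the means, their densities, $\beta$ nor $M$. Both results follow from finite-time bounds that cover arbitrary arrival sequences. We also show that Thompson sampling can miss the optimal constant by an arbitrarily large factor.

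**Keywords:** Multi-armed bandits · Transfer learning · Capacity per unit cost

## 1 Introduction

A recommender system that cannot identify its users has two tasks. It must learn the preferences of each type of user, and it must work out which type it is currently serving. The first cost is shared among all the visits of a type. The second is paid at every visit, so it dominates in the long run.

Saber, Saci, Maillard and Durand [19] formalized this situation as the *routine bandit*. With everything else fixed and the period length $T$ tending to infinity, their `KLUCB-RB` strategy pays the Lai–Robbins regret [9] only once per type. Recognition is a lower-order term in that limit. However, `KLUCB-RB` pulls all $K$ arms in every period. Its bound also has a per-period term of order at least $K/\gamma^2$, where $\gamma$ is the smallest difference between two types on any arm. For $M$ types with means in $[0,1]$, this term is at least of order $KM^2$. The authors single out large catalogs as a setting where transfer should help, and leave open how far the cost of separating types can be reduced.

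We answer this question for large catalogs with random means. Recognizing a user whose arrival had probability $w$ costs $\log(1/w)/C$ to first order, for a constant $C$ that depends on neither $K$ nor $T$. Regret thus behaves like the length of a code for the sequence of users.

**Outline and contributions.** Section 2 defines the capacity and gives a lower bound for every law of arrivals (Theorem 1). Section 3 introduces `CAP-RB`, which combines any bandit algorithm with any predictor of arrivals, and gives the corresponding upper bound (Theorem 2). Together they yield the exact asymptotic regret for independent and Markov arrivals, under explicit growth conditions (Corollary 1). When types share a capacity, they also yield a Kraft inequality for regret (Corollary 2). Section 4 presents the main lemmas. Section 5 treats Thompson sampling and, for known means, arbitrary dependence between arms. Complete proofs are in the appendices.

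## 2 The Many-Armed Routine Bandit Setting

There are $K\ge2$ arms and a set $\mathcal B$ of $M\le H$ types. Type $b$ has mean vector $\mu_b=(\mu_{a,b})_a\in[0,1]^K$. A *routine* is a sequence $\mathbf b=(b^1,\dots,b^H)$ of types. In round $t\le T$ of period $h$, the learner pulls an arm $a_t^h$ and observes $\mu_{a_t^h,b^h}$ plus independent standard Gaussian noise. With $\Delta_a(\theta)=\max_{a'}\theta_{a'}-\theta_a$, the regret is
$$R(\mathbf b)=\mathbb E\sum_{h=1}^H\sum_{t=1}^T\Delta_{a_t^h}(\mu_{b^h}).$$
The expectation includes the draw of the means, described below. We write $\Lambda=\log(KHT)$.

**Related works.** Transfer among finitely many bandit models is studied in [5,12,8,19], and recurrence with hidden change points in [4]. Mutti et al. [16] bound the regret on a known separated family by a classification coefficient times $\log^2(MT)$. Russo and Van Roy [18] and Min and Russo [15] give regret upper bounds through entropies and entropy rates. Bresler and Karzand [2] find a logarithmic cold-start time, up to constants, for random binary preferences when items cannot be repeated. None of these works identifies the leading constant of the cost of recognition.

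Formulas of the type "entropy over mutual information" are known for the *number of observations* needed to identify someone in a given random database. See Willems et al. [23] for biometrics and, closest to us, Shirani, Garg and Erkip [21] and Shariatnasab, Shirani and Erkip [20] for de-anonymization. Our problem differs in three ways:

- The price of an observation depends on the hidden mean, and arms can be pulled again adaptively.
- The database has to be built from unlabelled periods.
- The learner is not required to identify anyone, so a lower bound for identification does not bound its regret.

**Assumptions and working conditions.** The arms are divided into $G$ known *genres* of equal size. The case $G=1$ is allowed. Fix $\rho>0$, and let $\mathcal F$ be the set of densities on $[0,1]$ whose logarithm is $\rho$-Lipschitz.

**Assumption 1 (Random means).** *The means $\mu_{a,b}$ are independent. If arm $a$ has genre $g$, then $\mu_{a,b}$ has density $f_{g,b}\in\mathcal F$.*

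**Assumption 2 (Oblivious routine).** *The routine is fixed, or is drawn independently of the means, the noise and the learner's randomization.*

The densities are otherwise arbitrary, so types may have different tastes for the genres. The separation and uniqueness assumptions of [19] hold almost surely. Throughout, $\varepsilon\in(0,1/10)$, and $c,c_1,c_2$ denote large enough constants that depend only on $(\varepsilon,\rho,G)$. The value of $c$ may change from line to line.

Let $\varphi$ be the standard Gaussian density. For a finite sequence $x$ of rewards, put
$$p_u(x)=\prod_i\varphi(x_i-u),\qquad p_f(x)=\int_0^1p_u(x)f(u)\,du.$$

**Definition 1 (Capacity).** *Let $U$ have density $f$ and, given $U$, let $X_1,X_2,\dots$ be independent $\mathcal N(U,1)$. A* probe *is a bounded stopping time $\tau\ge1$ for $(X_i)$. Its information and its cost are*
$$I_f(\tau)=\mathbb E\log\frac{p_U(X_{1:\tau})}{p_f(X_{1:\tau})},\qquad D_f(\tau)=\mathbb E[\tau(1-U)].$$
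*The capacities of a density and of a type are*
$$C(f)=\sup_\tau\frac{I_f(\tau)}{D_f(\tau)},\qquad C_b=\max_gC(f_{g,b}).$$

The cost is measured from $1$ because the best of many arms has mean close to $1$. The definition combines Verdú's capacity per unit cost [22] with the optimization over stopping times that defines the Gittins index [6]. It leads to the following lower bound, proved in Appendix A.

**Theorem 1 (Lower bound).** *Under Assumptions 1–2, let $K\ge c\Lambda$ and $T\ge c\Lambda^2$. For every law $w$ of the routine and every strategy,*
$$\mathbb E_wR(\mathbf b)\ \ge\ (1-\varepsilon)\sum_{h=1}^H\mathbb E_w\left[\frac{1}{C_{b^h}}\log\frac1{w(b^h\mid b^1,\dots,b^{h-1})}\right]-cH\log\Lambda .$$
*This holds even if the strategy knows $w$, the densities and all the means, and is told $b^h$ after period $h$.*

A learner who knew the means and was told $b^h$ *before* the period would have zero regret. The whole bound is therefore due to anonymity.

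## 3 The `CAP-RB` Strategy

The strategy gathers information at nearly the capacity rate until one stored type stands out. It then checks this guess by recommending that type's favorite arms. The check is long enough to be very reliable, but it costs little when the guess is right. Stopping at an information threshold is borrowed from [17,21], and a separate confirmation phase from [24].

**Notations.** The strategy knows $K,H,T,\rho$ and the genres. It takes four inputs:

- the accuracy $\varepsilon$;
- an integer $v$;
- an anytime *base algorithm* for a single bandit;
- a *predictor* $q$, which maps the sequence of past labels to a sub-probability on the labels already used.

Labels are numbered in order of creation.

Let $\kappa=e^{-\rho}I_{\mathrm{unif}}(1)$, where $\mathrm{unif}$ is the uniform density, and let $\zeta=\varepsilon\kappa/20$. The set $\mathcal F$ is compact for the distance $d(f,f')=\|\log f-\log f'\|_\infty$. Let $\Phi_f$ be the distribution function of $X_1$ in Definition 1. The map $f\mapsto\Phi_f$ is continuous, and it is injective because the Gaussian characteristic function has no zero. Hence there is $\alpha>0$ such that
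$$\|\Phi_f-\Phi_{f'}\|_\infty\le3\alpha\ \Longrightarrow\ d(f,f')\le\zeta .\tag{1}$$

Fix a finite set $\mathcal F_0\subset\mathcal F$ whose image is an $\alpha$-net of $\{\Phi_f:f\in\mathcal F\}$. For each $f\in\mathcal F_0$, fix a probe $\tau_f$ with $I_f(\tau_f)/D_f(\tau_f)\ge e^{-\zeta}C(f)$. Let $m$ bound the lengths of these probes. These choices depend only on $(\varepsilon,\rho)$. Set
$$k=\lceil120\Lambda/\kappa^2\rceil,\qquad s=kv,\qquad W=ms+k+Gsv^3,\qquad k_0=\left\lceil\frac{\log(2GW)}{2\alpha^2}\right\rceil.$$

**Strategy.** In each genre, reserve $s$ *panel* arms and $k_0$ other *calibration* arms. A *survey* pulls each panel arm $v^3$ times. The *record* $\hat\mu_b$ of a label $b$ lists the empirical means, clipped to $[0,1]$, from the survey that created the label.

Cut the panel of the first genre into $k$ blocks of $v$ arms. The *favorites* of $b$ are the maximizers of $\hat\mu_{a,b}$, one per block. A list of $k$ rewards *passes* if its average is at least $1-\kappa/2$.

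> **Algorithm 1** `CAP-RB`. In each period:
>
> 1. **Calibrate.** Pull each calibration arm once. For each genre $g$, choose $\hat f_g\in\mathcal F_0$ so that $\Phi_{\hat f_g}$ is closest in sup norm to the empirical distribution function of its $k_0$ rewards. Select $g$ maximizing $C(\hat f_g)$, and put $\hat f=\hat f_g$.
> 2. **Probe.** Give each stored label the score $V(b)=q(b\mid\text{past labels})+1/H$. For each panel arm $a$ of genre $g$ in turn:
>    - Pull $a$ until $\tau_{\hat f}$ stops, obtaining rewards $x$.
>    - Multiply each $V(b)$ by $e^{-\zeta}p_{\hat\mu_{a,b}}(x)/p_{\hat f}(x)$.
>    - If some $V(b)\ge W$, nominate one such $b$ and leave the loop.
> 3. **Confirm.** If $b$ was nominated, pull each of its favorites once. If the rewards pass, assign label $b$ and go to step 5.
> 4. **Survey.** Run a survey. If the first rewards of the favorites of some stored label pass, assign that label. Otherwise create a new label and store its record.
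> 5. **Resume.** For the remaining rounds, continue the copy of the base algorithm attached to the assigned label.

**Theoretical guarantees.** Call period $h$ a *return* if $b^h$ has appeared before. For a return, put
$$\ell^h=\min\left\{\log\frac1{q(b^h\mid b^1,\dots,b^{h-1})},\ \log H\right\},$$
where types are replaced by their ranks of first appearance. Let $R_{\rm lab}(\mathbf b)$ be the regret of running one copy of the base algorithm per type when types are revealed.

**Theorem 2 (Upper bound).** *Under Assumptions 1–2, let $v\ge c$, $K\ge cv\Lambda$ and $T\ge cv^4\Lambda$. For every routine, `CAP-RB` satisfies*
$$R(\mathbf b)\le R_{\rm lab}(\mathbf b)+(1+\varepsilon)\sum_{h\ \mathrm{return}}\frac{\ell^h}{C_{b^h}}+cH\Big(\frac\Lambda v+\log(v\Lambda)\Big)+cMv^4\Lambda .$$

For $v$ of order $\Lambda$, the remainder proportional to $H$ is $O(H\log\log(KHT))$ in both theorems.

**Corollary 1 (Asymptotic optimality).** *Fix $\rho$ and $G$. Consider a sequence of problems satisfying Assumptions 1–2 in which the $b^h$ are independent with law $\beta$, and put*
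$$S=\sum_b\beta_b\frac{\log(1/\beta_b)}{C_b}.$$
*Assume $K/\Lambda\to\infty$, $T/\Lambda^2\to\infty$, $H\ge MK\Lambda^2$, and one of the following:*

*(a) $\liminf S/\Lambda>0$;*

*(b) $K\ge\Lambda^3$, $T\ge\Lambda^6$ and $S/\log\Lambda\to\infty$.*

*Then every strategy has expected regret at least $(1-o(1))HS$. For every $\varepsilon$, `CAP-RB` has expected regret at most $(1+\varepsilon+o(1))HS$, with inputs that do not depend on $M$, $\beta$ or the densities.*

*If also $H\ge M^2\Lambda$, the same holds for a stationary Markov routine with unknown transition matrix $\Pi$ and marginal $\beta$, with*
$$S=\sum_{b,b'}\beta_b\Pi_{bb'}\frac{\log(1/\Pi_{bb'})}{C_{b'}}.$$

For example, let $K$, $T$ and $H/(MK)$ be positive powers of $M$, with uniform arrivals and a common capacity $C$. The optimal regret per period is then asymptotic to $(\log M)/C$. The initial pulls of `KLUCB-RB` alone cost order $K$ per period.

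The next statement describes how regret can be traded between routines.

**Corollary 2 (Kraft inequality).** *Suppose $C_b=C$ for all $b$. Under the conditions of Theorem 1, every strategy satisfies*
$$\sum_{\mathbf b\in\mathcal B^H}\exp\Big(-\frac{C\,R(\mathbf b)}{1-\varepsilon}\Big)\le\Lambda^{cH}.$$
*Conversely, let $r$ satisfy $\sum_{\mathbf b}e^{-Cr(\mathbf b)}\le1$. Then there is a predictor for which the second term in Theorem 2 is at most $(1+\varepsilon)r(\mathbf b)$ for every $\mathbf b$.*

## 4 Sketch of Proof

Both theorems use the following facts.

**Lemma 1 (Regularity).** *Let $f,f'\in\mathcal F$ and let $\tau$ be a probe.*

1. *$I_f(\tau)\ge\kappa$, $D_f(\tau)\ge\kappa$ and $\kappa\le C(f)\le1/2$.*
2. *$I_f(\tau)\le e^{d(f,f')}I_{f'}(\tau)$, and likewise for $D$. Hence $C(f)\le e^{2d(f,f')}C(f')$.*
3. *The maximum of $n$ independent variables with densities in $\mathcal F$ has mean at least $1-e^\rho/n$.*

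The difficulty in Theorem 1 is that a learner who knows the means can search, in every round, for an arm that is unusually good or informative for the types that are still plausible. We show that this knowledge is almost useless until enough information has been collected.

Consider one period. Let $\mu_b\sim P_b$ be independent, where the $P_b$ are arbitrary laws on $[0,1]^K$. Let $B\sim w$ be independent of $\mu=(\mu_b)_b$. An *informed* strategy sees $\mu$ but not $B$. We compare two experiments:

- In the *real* experiment, rewards have mean vector $\theta=\mu_B$.
- In the *decoupled* experiment, written $\tilde{\mathbb E}$, the strategy is still shown $\mu$, but $\theta$ is a fresh draw from $P_B$.

For a history $Y_t=(a_1,X_1,\dots,a_t,X_t)$, put
$$p_\theta(Y_t)=\prod_{i\le t}\varphi(X_i-\theta_{a_i}),\qquad \bar p_b=\int p_\theta\,P_b(d\theta),\qquad Q=\sum_bw_b\bar p_b .$$

**Lemma 2 (Decoupling).** *Let $t\le n$ and $\eta=1/(6n^5\log K)$. For every informed strategy and every measurable $\psi=\psi(\theta,Y_{t-1},a_t)\in[0,1]$,*
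$$\mathbb E\psi\ \ge\ \tilde{\mathbb E}\big[\psi\,\mathbb I\{w_Bp_\theta(Y_{t-1})\le\eta Q(Y_{t-1})\}\big]-2/n^2.$$

This adapts soft covering [7,3] to adaptively chosen arms. Uniformity over all strategies loses only $\log(1/\eta)=O(\log n+\log\log K)$ nats.

It remains to price information about a fresh user. Let $\bar p$ be the mixture of $p_\theta$ under the law of $\theta$, and let $i_t=\log(p_\theta(Y_t)/\bar p(Y_t))$. Let $J_t$ be the number of distinct arms in $Y_t$.

**Lemma 3 (Cost of information).** *There are constants $\zeta_1>0$ and $c_1$, depending only on $(\varepsilon,\rho)$, with the following property. Let $\theta$ have independent coordinates with densities $f_a\in\mathcal F$, and let $C=\max_aC(f_a)$. If $L\in\mathbb R$, $K\ge c_1L$ and $n\ge c_1L_+^2$, then every strategy that sees only its own history satisfies*
$$\mathbb E\sum_{t=1}^n\Delta_{a_t}(\theta)\,\mathbb I\{i_{t-1}+\zeta_1J_{t-1}\le L\}\ \ge\ (1-5\varepsilon)\frac LC-c_1 .$$

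For Theorem 2 we separate correctness from cost. The next two lemmas hold under its conditions.

**Lemma 4 (Correct labels).** *There is an event $\mathcal E$ of probability at least $1-2H^2e^{-3\Lambda}$ on which two periods receive the same label exactly when they have the same type.*

**Lemma 5 (Cost of recognition).** *If $h$ is a return, the expected regret incurred on $\mathcal E$ during steps 1–4 of period $h$ is at most*
$$(1+\varepsilon)\ell^h/C_{b^h}+c\big(\Lambda/v+\log(v\Lambda)\big).$$

## 5 Two Further Consequences

### 5.1 Thompson Sampling Does Not Reach Capacity

Thompson sampling for latent bandits [8] draws a type from the posterior and plays its best arm. In a large catalog it rarely repeats an arm during recognition, so it loses the benefit of adaptive stopping.

**Proposition 1.** *Let all densities equal a fixed $f\in\mathcal F$, and let arrivals be independent and uniform. Suppose $M\to\infty$, $K/\log^2M\to\infty$, $\log\log K=o(\log M)$ and $T\ge(\log M)/\kappa$. Then Thompson sampling with known means has regret per period at least*
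$$(1-o(1))\frac{D_f(1)}{I_f(1)}\log M.$$
*The ratio of $D_f(1)/I_f(1)$ to $1/C(f)$ is unbounded as $\rho$ and $f$ vary.*

### 5.2 Arbitrary Dependence Between Arms

Lemma 2 does not need independent arms. Let $P$ be any law on $[0,1]^K$, for instance one induced by a linear model. For $\theta\sim P$, define
$$\Gamma(L)=\inf\ \mathbb E\sum_{t=1}^T\Delta_{a_t}(\theta)\,\mathbb I\Big\{\max_{j<t}i_j\le L\Big\},$$
where the infimum is over strategies that see only their own history. This is the least regret incurred before $L$ nats are learned or the period ends.

**Proposition 2.** *Let $\mu_1,\dots,\mu_M$ be independent with law $P$, and let the current type be uniform. The optimal expected regret $R^\star$ of an informed strategy over one period satisfies*
$$\Gamma\big(\log M-\log(6T^5\log K)\big)-2\ \le\ R^\star\ \le\ \Gamma(\log M+\log T)+1 .$$

This result assumes known means, and it is informative when $\log M$ dominates $\log T+\log\log K$.

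## 6 Conclusion

In large catalogs with independent random means, the leading cost of anonymity separates into two parts. The routine enters through its code length, and the rewards enter through a one-armed stopping problem. Within the regimes above, better prediction of who comes next reduces regret at the rate of $1/C_b$ per nat.

Three cases remain open: routines with entropy $O(\log\Lambda)$ per period, catalogs with only $O(\log M)$ arms, and unknown means with general dependence between arms.

## A Proof of Theorem 1

The cited inequalities (T1)–(T4) are stated in Appendix D. Every $f\in\mathcal F$ satisfies $e^{-\rho}\le f\le e^\rho$ and $\max f\le e^\rho\min f$.

### A.1 Proof of Lemma 1

Let $P_u^\tau$ be the law of $X_{1:\tau}$ given $U=u$. The variational formula for mutual information reads
$$I_f(\tau)=\min_{P'}\int\mathrm{KL}(P_u^\tau\|P')f(u)\,du.\tag{2}$$
The integrand is nonnegative, which gives part 2 for $I$. For $D$ it is immediate.

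By Wald's identity, $\mathrm{KL}(P_u^\tau\|P_1^\tau)=\mathbb E_u[\tau](1-u)^2/2$. Taking $P'=P_1^\tau$ in (2) gives $I_f(\tau)\le D_f(\tau)/2$. Data processing and part 2 give $I_f(\tau)\ge I_f(1)\ge\kappa$. Since $D_f(1)\le1$, part 1 follows.

The maximum in part 3 is below $1-x$ with probability at most $\exp(-ne^{-\rho}x)$. Integrating over $x$ finishes the proof. □

### A.2 Proof of Lemma 2

Fix a history $y$ of length $t-1$ and an arm $a$. Put
$$\lambda_b=\frac{w_bp_{\mu_b}(y)}{Q(y)},\qquad Z_b=\lambda_b\,\mathbb I\{\lambda_b\le\eta\}\,\psi(\mu_b,y,a),\qquad Z=\sum_bZ_b,\qquad z=\mathbb EZ.$$
The $Z_b$ are independent and nonnegative, and $\sum_b\mathbb E\lambda_b=1$. Hence $z\le1$ and $\sum_b\mathbb EZ_b^2\le\eta$. By (T1),
$$\mathbb P(Z<z-n^{-2})\le e^{-1/(2\eta n^4)}=K^{-3n}.$$

Let $\pi_\mu(y,a)\in[0,1]$ be the probability that the strategy, when fed the rewards in $y$, chooses the arms in $y$ and then $a$. Write $\int$ for summation over the $K^t$ arm sequences together with integration over rewards. Then $\int\pi_\mu Q=1$ and $\int Q=K^t$. Since $Z\ge z-n^{-2}-\mathbb I\{Z<z-n^{-2}\}$,
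$$\mathbb E[\psi\mid\mu]\ \ge\int\pi_\mu QZ\ \ge\int\pi_\mu Qz-n^{-2}-\int Q\,\mathbb I\{Z<z-n^{-2}\}.$$
The first term on the right is the decoupled expectation in the statement, conditional on $\mu$. The last integral has mean at most $K^{t-3n}\le n^{-2}$. □

### A.3 Proof of Lemma 3

We may assume that the strategy is deterministic. Taking $c_1\ge1/\kappa$ settles the case $L<1$, so let $L\ge1$. Put
$$j=\Big\lceil\frac L{\varepsilon\kappa^2}\Big\rceil,\qquad x=\frac{\varepsilon}{je^\rho},\qquad n_0=\Big\lceil\frac L{\varepsilon\kappa x}\Big\rceil,\qquad\zeta_1=\frac{\varepsilon^2\kappa^2}4.$$
Then $\zeta_1j\le\varepsilon L/2$ and $n_0\le cL^2$. In particular $n_0\le n$ for $c_1$ large.

Let $\bar\imath_t=\mathbb E[i_t\mid Y_t]$. This is the divergence of the posterior from the prior, so it is nonnegative. Let $\sigma$ be the first time at which
$$\bar\imath_t\ge(1-\varepsilon)L,\qquad\text{or}\qquad J_t=j,\qquad\text{or}\qquad t=n_0.$$
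It is a stopping time for the observed history. Put $D^\sigma=\sum_{t\le\sigma}(1-\theta_{a_t})$.

*Step 1: interleaving arms does not beat capacity.* Give each arm $a$ its own stream of rewards $(X_{a,i})_i$, and let $N_a$ be its number of pulls up to $\sigma$. The prior is a product, so
$$i_\sigma=\sum_a\log\frac{p_{\theta_a}(X_{a,1:N_a})}{p_{f_a}(X_{a,1:N_a})}.$$

Condition on the streams of the arms other than $a$, which are independent of $\theta_a$ and of its stream. The event $\{N_a\le r\}$ is then determined by $X_{a,1:r}$: run the strategy until it reaches $\sigma$ or requests reward $r+1$ from $a$. Thus $N_a$ is either identically zero or a probe. By Definition 1, the term of index $a$ has mean at most $C\,\mathbb E[N_a(1-\theta_a)]$. Summing over $a$ gives
$$\mathbb E\bar\imath_\sigma=\mathbb Ei_\sigma\le C\,\mathbb ED^\sigma.\tag{3}$$

*Step 2: $\mathbb ED^\sigma\ge(1-4\varepsilon)L/C$.* We may suppose that $\mathbb ED^\sigma\le L/C\le L/\kappa$. When an arm is first pulled, its mean has conditional density $f_a$. We bound three probabilities.

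- We have $\mathbb ED^\sigma\ge\kappa\,\mathbb EJ_\sigma$, so $\mathbb P(J_\sigma=j)\le\varepsilon$.
- Some arm pulled by time $\sigma$ has mean above $1-x$ with probability at most $je^\rho x=\varepsilon$.
- If no such arm is pulled and $\sigma=n_0$, then $D^\sigma\ge n_0x\ge L/(\varepsilon\kappa)$. This has probability at most $\varepsilon$.

Therefore $\bar\imath_\sigma\ge(1-\varepsilon)L$ with probability at least $1-3\varepsilon$. The claim follows from (3).

*Step 3: $i_t$ rarely exceeds $\bar\imath_t$ by much.* The argument is an elementary form of the concentration of information for log-concave laws [1]. Given $Y_t$, the coordinates of $\theta$ are independent. For a pulled arm $a$ with observed rewards $x_a$, put
$$\Psi_a(u)=\max_{u'\in[0,1]}\log p_{u'}(x_a)-\log p_u(x_a).$$
The posterior density of $\theta_a$ is proportional to $f_ae^{-\Psi_a}$. Moreover, $i_t+\sum_a\Psi_a(\theta_a)$ is a function of $Y_t$.

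On $[0,1]$, the function $\Psi_a$ is convex and nonnegative, and it vanishes at some $u_0$. Hence
$$\int_0^1e^{-\Psi_a(u)/2}du\le\int_0^1e^{-\Psi_a((u+u_0)/2)}du\le2\int_0^1e^{-\Psi_a(u)}du .$$
It follows that $\mathbb E[e^{\Psi_a(\theta_a)/2}\mid Y_t]\le2e^\rho$, and so $\mathbb E[\Psi_a(\theta_a)^2\mid Y_t]\le16e^\rho$. On $\{J_t\le j\}$, (T1) gives
$$\mathbb P(i_t-\bar\imath_t>\varepsilon L/2\mid Y_t)\le\exp\Big(-\frac{\varepsilon^2L^2}{128e^\rho j}\Big)\le e^{-L/c}.$$

*Step 4: conclusion.* The event $\{t\le\sigma\}$ is determined by $Y_{t-1}$. On this event, $\bar\imath_{t-1}+\zeta_1J_{t-1}\le L-\varepsilon L/2$. By Step 3, the left side of the lemma is at least
$$\mathbb E\sum_{t\le\sigma}\Delta_{a_t}(\theta)-n_0e^{-L/c}\ \ge\ \mathbb ED^\sigma-n_0\,\mathbb E[1-\max_a\theta_a]-n_0e^{-L/c}.$$
By Lemma 1, the middle term is at most $n_0e^\rho/K$, which is at most $\varepsilon L/C$ for $c_1$ large. The last term is bounded uniformly in $L$. Step 2 completes the proof. □

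### A.4 Proof of the Theorem

Fix $h$. Condition on $b^1,\dots,b^{h-1}$ and on the noise and randomization of earlier periods. This leaves the law of $\mu$ unchanged. The type $b^h$ is independent of $\mu$, with law $w_b=w(b\mid b^1,\dots,b^{h-1})$. Earlier observations are now functions of $\mu$, so the strategy in period $h$ is an informed strategy.

By compactness, we can split $\mathcal B$ into at most $c_2$ cells within which $d(f_{g,b},f_{g,b'})\le\zeta_1$ for all $g$. Let $\bar w_b$ be the mass of the cell of $b$. Then
$$Q(Y_t)\ge\bar w_b\,e^{-\zeta_1J_t}\,\bar p_b(Y_t).$$

Take $n=\lceil c_1\Lambda^2\rceil\le T$, and let $\eta$ be as in Lemma 2. Given $B=b$, the event in that lemma holds whenever
$$i_{t-1}+\zeta_1J_{t-1}\le L_b:=\min\Big\{\log\frac1{w_b},\Lambda\Big\}-\log\frac1\eta-\log\frac1{\bar w_b}.$$
In the decoupled experiment, $\theta$ has law $P_b$ given $\mu$ and $B=b$. Since $L_b\le\Lambda$, Lemma 3 applies. Summing Lemma 2 over $t\le n$ with $\psi=\Delta_{a_t}(\theta)$, we find that the regret of period $h$ is at least
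$$(1-5\varepsilon)\sum_bw_b\frac{L_b}{C_b}-c_1-2.$$

We have $C_b\ge\kappa$ and
$$\sum_bw_b\Big(\log\frac1{w_b}-\Lambda\Big)_+\le Me^{-\Lambda}\le1,\qquad\sum_bw_b\log\frac1{\bar w_b}\le\log c_2,\qquad\log\frac1\eta\le c\log\Lambda.$$
So replacing $L_b$ by $\log(1/w_b)$ changes the bound by at most $c\log\Lambda$. Average over the past, sum over $h$, and replace $\varepsilon$ by $\varepsilon/5$. □

## B Proof of Theorem 2

Fix the routine. Draw in advance independent noise tables for each period and each of steps 1–4. For step 5, use one further noise stream and one random seed per type.

For a type $b$ that appears, define $\hat\mu_b$ from the survey table of its first period, whether or not that survey is run. The pairs $(\mu_b,\hat\mu_b)$ are then independent across types. Clipping cannot increase the error, so
$$\mathbb E(\hat\mu_{a,b}-\mu_{a,b})^2\le v^{-3}.\tag{4}$$

### B.1 Proof of Lemma 4

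By (4), the largest estimation error in a block has mean at most $\sqrt{v\cdot v^{-3}}=1/v$. With Lemma 1, the favorite $a$ of $b$ in that block satisfies
$$\mathbb E[1-\mu_{a,b}]\le(e^\rho+2)/v\le\kappa/4.\tag{5}$$

Consider a period $h$ and a type $b$ that appeared earlier. Consider the $k$ rewards that step 3, or step 4, would use to test $b$.

- If $b^h=b$, they are independent across blocks, with means at least $1-\kappa/4$.
- If $b^h\ne b$, then given $\hat\mu_b$ they are independent, with means $1-D_{f_{1,b^h}}(1)\le1-\kappa$.

Each reward is a $[0,1]$-valued variable plus independent Gaussian noise, so it is sub-Gaussian with variance proxy $5/4$. The test therefore errs with probability at most $e^{-k\kappa^2/40}\le e^{-3\Lambda}$.

Let $\mathcal E$ be the event that none of these tests, at most $2H^2$ in number, errs. On $\mathcal E$ we argue by induction on $h$. A new type fails all tests, so it receives a new label with record $\hat\mu_b$. A returning type receives its own label in step 3 or step 4. □

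### B.2 Proof of Lemma 5

Write $b=b^h$ and $\ell=\ell^h$. We analyze steps 1–4 run with the records of all earlier types and with the correct past labels. This run agrees with the actual one on $\mathcal E$, and its initial scores are deterministic. We do not condition on $\mathcal E$.

*Calibration.* By (T3), with probability at least $1-1/W$, all $G$ empirical distribution functions are within $\alpha$ of the true ones. In that case (1) gives $d(\hat f_g,f_{g,b})\le\zeta$ for every $g$.

Condition on such a calibration outcome. It is independent of the panel means and of the records. For the selected genre $g$, put $f=f_{g,b}$ and $\tau=\tau_{\hat f}$. By Lemma 1,
$$\frac{I_f(\tau)}{D_f(\tau)}\ge e^{-3\zeta}C(\hat f)\ge e^{-5\zeta}C_b.\tag{6}$$

*Wrong nominations.* Let $b'\ne b$. Given $\hat\mu_{b'}$, the outputs of the successive probes are independent, with density $p_f\le e^\zeta p_{\hat f}$ on stopped sequences. Each factor applied to $V(b')$ thus has conditional mean at most one. The initial scores sum to at most $2$. By the maximal inequality for nonnegative supermartingales, some wrong score reaches $W$ with probability at most $2/W$.

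*The correct score.* Let $\xi_j$ be the logarithm of the $j$-th factor applied to $V(b)$. The triples formed by an arm's mean, its record entry and its current noise are i.i.d. along the panel. Extend them to an infinite i.i.d. sequence. For a probed arm with mean $U$, record entry $\hat U$ and output $x$,
$$\xi=\log\frac{p_U(x)}{p_f(x)}+\log\frac{p_f(x)}{p_{\hat f}(x)}-\log\frac{p_U(x)}{p_{\hat U}(x)}-\zeta .$$

The first term has mean $I_f(\tau)$, and the second has nonnegative mean. The third has mean $\mathbb E[\tau(U-\hat U)^2]/2$, which is at most $m/(2v^3)\le\zeta$ by (4). Hence
$$\mathbb E\xi\ge I_f(\tau)-2\zeta\ge(1-\varepsilon/10)I_f(\tau)\ge\kappa/2.\tag{7}$$
Also $|\xi|\le\zeta+\sum_{i\le m}(|X_i|+1)$, so $\xi$ is sub-Gaussian with parameter at most $c$.

Let $\nu$ be the first $j$ with $\xi_1+\dots+\xi_j\ge\ell+\log W$. The initial score of $b$ is at least $e^{-\ell}$, so step 2 uses at most $\nu$ probes. We have $\ell\le\Lambda$ and $W\le cv^4\Lambda$. For $v$ large enough, $s\,\mathbb E\xi\ge2(\ell+\log W)$, and the sub-Gaussian tail bound gives
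$$\mathbb P(\nu>s)\le e^{-s/c}\le1/W.$$

By Wald's identity, (T2), (6) and (7), the expected regret of step 2 is at most
$$D_f(\tau)\,\mathbb E\nu\le\frac{e^{5\zeta}}{1-\varepsilon/10}\cdot\frac{\ell+\log W}{C_b}+c\le(1+\varepsilon)\frac\ell{C_b}+c\log W.$$

*Total.* Step 1 costs at most $Gk_0\le c\log W$. Outside an event of probability at most $4/W$, calibration succeeds and $b$ is nominated. Steps 2–4 last at most $W$ rounds, so the exceptional event contributes at most $4$.

When $b$ is nominated, step 3 costs at most the sum of $1-\mu_{a,b}$ over its favorites. By (5), this sum has mean at most $c\Lambda/v$. On $\mathcal E$ the confirmation passes, and step 4 is skipped. Adding these terms proves the lemma. □

### B.3 Proof of the Theorem

The conditions on $K$ and $T$ ensure that each genre has at least $s+k_0$ arms and that steps 1–4 fit in a period. We add four contributions.

- The complement of $\mathcal E$ costs at most $2H^3Te^{-3\Lambda}\le1$.
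- Steps 1–4 cost at most $Gk_0+W\le cv^4\Lambda$ in each of the first visits, of which there are at most $M$.
- Lemma 5 bounds their cost in each return.
- On $\mathcal E$, the rounds played in step 5 for a type form an initial segment of the labelled run on the same stream. Gaps are nonnegative, so these rounds cost at most $R_{\rm lab}(\mathbf b)$ in total. □

## C Proofs of the Corollaries and Propositions

### C.1 Proof of Corollary 1

In both cases $\log\Lambda=o(S)$, so Theorem 1 gives the lower bound. For the upper bound take
$$v=\big\lfloor\min\{(K/\Lambda)^{1/2},\,(T/\Lambda)^{1/5},\,\Lambda\}\big\rfloor .$$
Then $v\to\infty$, and the conditions of Theorem 2 eventually hold. In case (b), $v=\lfloor\Lambda\rfloor$. In both cases $\Lambda/v+\log(v\Lambda)=o(S)$ and $Mv^4\Lambda\le MK\Lambda^2\le H$.

Use the base algorithm of (T4). Its regret after $n\le HT$ rounds is at most
$$cK+\sum_{a:\Delta_a>0}\min\{n,\ c\log n/\Delta_a\}.$$
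Given the other means, $\Delta_a$ has density at most $e^\rho$ on $(0,1]$. Integrating gives $R_{\rm lab}\le cMK\Lambda^2\le cH$.

For independent arrivals, let $q$ be the empirical distribution of the past labels. The returns of a type with $n_b\ge1$ visits satisfy
$$\sum\ell^h\le\log\frac{H^{n_b-1}}{(n_b-1)!}\le n_b\log\frac{eH}{n_b}.$$
By concavity, the right side has mean at most $H\beta_b\log(e/\beta_b)$. The sum in Theorem 2 therefore has mean at most $HS+H/\kappa$.

For Markov arrivals, let $q$ be the empirical distribution of the past successors of the previous label, taken to be zero if there are none. Let $n_{bb'}$ count the transitions from $b$ to $b'$, and put $n_{b\cdot}=\sum_{b'}n_{bb'}$. By the same calculation, these transitions contribute at most
$$\log H+n_{bb'}\log(en_{b\cdot}/n_{bb'})$$
to $\sum\ell^h$. The function $(x,y)\mapsto x\log(ey/x)$ is jointly concave. The sum in Theorem 2 thus has mean at most $HS+(H+M^2\Lambda)/\kappa$. □

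### C.2 Proof of Corollary 2

Let $Z$ be the first sum in the statement, and let $w(\mathbf b)$ be its term of index $\mathbf b$ divided by $Z$. The entropy of $w$ equals $C\,\mathbb E_wR/(1-\varepsilon)+\log Z$. Theorem 1 then gives $(1-\varepsilon)(\log Z)/C\le cH\log\Lambda$, which is the first claim.

For the converse, normalize $e^{-Cr}$ into a law $w\ge e^{-Cr}$. It induces a law on sequences of ranks of first appearance. Let $q$ be the conditional distributions of that law, restricted to labels already used. The rank sequence of $\mathbf b$ has probability at least $w(\mathbf b)$. Hence $\sum\ell^h\le\log(1/w(\mathbf b))\le Cr(\mathbf b)$. □

### C.3 Proof of Proposition 1

Let $n=\lfloor(1-\varepsilon)\log M/I_f(1)\rfloor\le T$. Let TS′ follow Thompson sampling until it is about to repeat an arm, and play unused arms from then on.

In the decoupled experiment for TS′, the pairs $(\theta_{a_t},X_t)$ are i.i.d. So $i_t$ is a random walk with sub-Gaussian steps of mean $I_f(1)$. Since $\log(\eta M)=(1-o(1))\log M$, the event in Lemma 2 eventually fails with probability at most $n^{-2}$ for each $t\le n$. Thus, for TS′,
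$$\mathbb E\psi\ge\tilde{\mathbb E}\psi-3/n^2.\tag{8}$$

In the decoupled experiment, the best arm is among the first $t-1$ pulls with probability $(t-1)/K$. By (8), applied to the complementary event, the real probability is at most $n/K+3/n^2$.

Under Thompson sampling, given $\mu$ and the history, $a_t$ has the law of the best arm. The same bound therefore applies to the probability that the first repetition occurs at time $t$. So the two strategies agree for $n$ rounds, except with probability at most $n^2/K+3/n=o(1)$. Taking $\psi=\Delta_{a_t}(\theta)$ in (8) and using Lemma 1 gives regret at least $n(D_f(1)-o(1))$. Letting $\varepsilon\to0$ proves the first claim.

For the second claim, extend Definition 1 to the law $(1-x)\delta_0+x\delta_1$. Fix a probe $\tau$ and let $x\to0$. Then
$$D(\tau)\to\mathbb E_0\tau,\qquad I(\tau)/x\to\mathrm{KL}(P_1^\tau\|P_0^\tau)=\mathbb E_1\tau/2.$$
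In the second limit, the upper bound comes from (2), and the lower bound from lower semicontinuity of the divergence. Hence the ratio of $I(\tau)/D(\tau)$ to $I(1)/D(1)$ tends to $\mathbb E_1\tau/\mathbb E_0\tau$.

Let $\tau$ be the first time at which $\sum_i(X_i-1/2)<0$, capped at $m'$. As $m'\to\infty$, $\mathbb E_0\tau$ stays bounded while $\mathbb E_1\tau\to\infty$. Finally, the two-point law is a weak limit of densities with Lipschitz logarithms. For a fixed probe, $I$ and $D$ are continuous under weak convergence, by dominated convergence. □

### C.4 Proof of Proposition 2

For the lower bound, sum Lemma 2 over $t$, with $n=T$, $w_b=1/M$ and $\psi=\Delta_{a_t}(\theta)$. Here $Q=\bar p$. Given $\mu$, the decoupled strategy is one of those in the definition of $\Gamma$.

For the upper bound, run a strategy that nearly attains $\Gamma(\log(MT))$. As soon as some $b$ has $p_{\mu_b}(Y_t)/\bar p(Y_t)>MT$, switch permanently to the best arm of $b$. The regret before the switch is at most the sum that defines $\Gamma$.

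Along the unswitched run, the ratio of a wrong type is a nonnegative martingale of mean one. Some wrong type therefore crosses the threshold with probability at most $1/T$. This adds at most $1$ to the regret. □

## D Tools from Concentration and Bandit Theory

**(T1)** [14] For independent nonnegative variables $Z_i$ and $x>0$,
$$\mathbb P\Big(\sum_i Z_i\le\sum_i\mathbb EZ_i-x\Big)\le\exp\Big(-\frac{x^2}{2\sum_i\mathbb EZ_i^2}\Big).$$

**(T2)** [11] Let $\xi_j$ be i.i.d. with positive mean and finite variance. The first time $\nu$ at which their partial sums reach $x>0$ satisfies
$$\mathbb E\nu\le\frac{x}{\mathbb E\xi}+\frac{\mathbb E\xi^2}{(\mathbb E\xi)^2}.$$

**(T3)** [13] The empirical distribution function of $n$ i.i.d. variables is within $\alpha$ of the true one in sup norm, with probability at least $1-2e^{-2n\alpha^2}$.

**(T4)** [10, Theorem 8.1] There is an anytime UCB algorithm whose regret after $n\ge2$ rounds, on any unit-variance Gaussian bandit, is at most a universal constant times
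$$\sum_{a:\Delta_a>0}\Big(\Delta_a+\frac{\log n}{\Delta_a}\Big).$$
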